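# HÖLDER SELECTION OF DECOMPOSABLE SETS AND STABLE APPROXIMATE MINIMIZATION OF NONCONVEX INTEGRAL FUNCTIONALS

Claude

*Autonomous unpublished manuscript*

## APPLICATIONS TO RECOURSE PROBLEMS WITH NONATOMIC INFORMATION

**Abstract.** For a nonatomic σ-finite measure and $1<p<\infty$, a point $\Phi(D)$ is chosen in every nonempty closed decomposable subset $D$ of $L^p_{\mathbb R^n}$ in such a way that

$$\|\Phi(D)-\Phi(D')\|_p^p\le C\,\operatorname{haus}(D,D')\,\big(d(0,D)+d(0,D')\big)^{p-1}.$$

The pointwise constraints defining $D$ need not be convex or connected. For constraints contained in the unit ball of $\mathbb R^n$, $n\ge2$, on a nonatomic probability space, all possible exponents are determined: an $\alpha$-Hölder choice exists in $L^p$, $1\le p<\infty$, exactly when $\alpha\le1/p$ and $\alpha<1$. Finally, we consider nonconvex multistage stochastic programs with bounded decisions, Lipschitz cost, Lipschitz complete recourse and a fixed observation process whose first observation is nonatomic. For $1<p<\infty$, they admit feasible, nonrandomized, nonanticipative $\varepsilon$-optimal rules which are $1/p$-Hölder functions of the cost and the constraints.

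## 0. INTRODUCTION

In [12], Hiriart-Urruty studied the minimization of a nonconvex integral functional

$$I_f(u)=\int_S f(s,u(s))\,d\nu(s)$$

under a constraint $u(s)\in\Gamma(s)$. His purpose was to recover, without convexity, what convex analysis provides for such problems and for the optimal recourse problem. His main tools were decomposability and the extended integrand

$$f_{\Gamma,k}(s,x)=\inf_{y\in\Gamma(s)}\{f(s,y)+k(s)|x-y|\}.$$

This extension places problems with different constraints on a common domain, where their data and their optimal *values* can be compared. We take up the corresponding question for *decisions*. Can one assign to every problem a feasible and nearly optimal $u$, so that close problems receive close answers, with a uniform estimate?

The difficulty is already present for $f=0$. In a Hilbert space, the points $x,x'$ of least norm of two closed convex sets $D,D'$ satisfy the classical inequality

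$$\|x-x'\|^2\le\operatorname{haus}(D,D')\,\big(d(0,D)+d(0,D')\big),\tag{0.1}$$

where haus is the Hausdorff distance. Without convexity, one cannot even choose a point continuously from the two-point subsets of the plane.

For sets of measurable selections over a nonatomic measure, *continuous* choices do exist. This is the theory of Antosiewicz and Cellina [2], Fryszkowski [9], and Bressan and Colombo [5]; see also [1]. These theorems use compactness or separability and give no modulus of continuity. Lipschitz selections are obtained under additional conditions in [18]. Peng, Xie and Yang [17] recently constructed uniform retractions onto a probability measure algebra, which corresponds to the single constraint $\Gamma\equiv\{0,1\}$. We know of no earlier uniform estimate when $\Gamma$ varies among arbitrary closed sets.

In Section 2 we show that (0.1) holds, up to a constant, for a suitable choice of points in all closed decomposable subsets of $L^2_{\mathbb R^n}$, provided the measure is nonatomic and σ-finite. The same is proved in $L^p$, $1<p<\infty$, with exponent $1/p$. For $n\ge2$ this exponent is optimal, and the Lipschitz estimate which it suggests for $p=1$ is false.

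The tools are built in Section 1. Random choices made at all scales are a familiar way of obtaining stability [14], and nonatomicity is a familiar substitute for randomization [7]. Here, however, any random variable on $S$ reserved for making choices may itself enter the data. We therefore reveal $S$ gradually, make provisional choices, and revoke those which turn out badly. The times of choosing and of revoking must themselves be stable.

Section 3 treats the optimal recourse problem. Quantitative stability is known for approximate solutions of convex problems [3] and for values of linear multistage programs [10]. Uniformly continuous selections of nearly optimal *mixed* strategies in stochastic games appear in [16]. We obtain the exponent $1/p$ for nonrandomized $\varepsilon$-optimal rules of nonconvex programs, including mixed-integer ones, under the assumptions listed in the abstract. The exponent does not deteriorate with the number of stages, and the constant does not depend on the law of the observations.

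## 1. STABLE STOPPING RULES

**1.1.** In this section $(S,\mathcal S,P)$ is a probability space, $1<p<\infty$, and $1/p+1/q=1$. Null sets are disregarded. A prime marks an object constructed from a second set of data.

**Definition 1.1.** A filtration $(\mathcal F_t)_{t=0,1,\dots}$ is *rich* if it generates $\mathcal S$ and comes with variables $U_t$, $t\ge1$, such that $U_t$ is uniform on $(0,1)$, $\mathcal F_t$-measurable, and independent of $\mathcal F_{t-1}$.

**PROPOSITION 1.1.** (a) *Every nonatomic probability space has a rich filtration.*

(b) *Let $\mathcal B_1\subset\dots\subset\mathcal B_N$ be countably generated up to null sets, with $P$ nonatomic on $\mathcal B_1$. Then the $\mathcal B_k$ have rich filtrations $(\mathcal F^k_t)$ with $\mathcal F_t^k\subset\mathcal F_t^{k+1}$.*

*Proof.* By Maharam's theorem [15], a nonatomic probability algebra is a countable sum of weighted measure algebras of infinite powers of $[0,1]$. It is therefore isomorphic to the algebra of $S\times[0,1]^{\mathbb N}$. Revealing the first factor at time $0$, and the new coordinates one at a time, gives (a).

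For (b), take $(\mathcal F^1_t)$ and $(U_t)$ from (a). Let $\mathcal F_t^k$ be generated by $\mathcal F_t^1$ and a finite $\mathcal B_k$-measurable partition. Choose these partitions increasing in $k$ and $t$, and generating $\mathcal B_k$ as $t\to\infty$. The conditional law of $U_{t+1}$ given $\mathcal F_t^k$ is absolutely continuous. Its distribution function, evaluated at $U_{t+1}$, is the required uniform variable. ∎

Fix a rich filtration and write $E_t=E(\cdot\mid\mathcal F_t)$. Put

$$[g]=\Big((E_0g)^2+\sum_{t\ge1}(E_tg-E_{t-1}g)^2\Big)^{1/2}.$$

The inequalities of Burkholder and Doob [6] state that

$$\|[g]\|_r+\big\|\sup_t|E_tg|\big\|_r\le C_r\|g\|_r\qquad(1<r<\infty).\tag{1.1}$$

To *draw* an index from a probability vector $\pi$ by means of a uniform variable, we convert that variable, in a fixed way, into independent standard exponential variables $\zeta_i$. We then take the index minimizing $\zeta_i/\pi_i$. This is a standard form of correlated sampling (cf. [13]). If $\pi_i\pi_i'>0$, draws from $\pi$ and $\pi'$ both give $i$ with probability

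$$\Big(\sum_l\max\{\pi_l/\pi_i,\ \pi'_l/\pi'_i\}\Big)^{-1}\ge\frac{\min\{\pi_i,\pi_i'\}}{\sum_l\max\{\pi_l,\pi_l'\}}.$$

Summing over $i$, we get

$$P(\text{the two draws differ})\le\sum_i|\pi_i-\pi_i'|.\tag{1.2}$$

**1.2. Choosing and revoking.** Let $\mathcal G_m$ be the set of measurable $g:S\to[0,1]^m$ with $\max_ig_i=1$. One may think of $g_i(s)$ as the score of alternative $i$, a zero score being unacceptable. The first rule chooses an alternative which is good on average.

**PROPOSITION 1.2.** *Let $\eta>0$. With each $g\in\mathcal G_m$ one can associate a finite stopping time $\tau$ and an $\mathcal F_\tau$-measurable index $I$ such that*

$$E(1-g_I)\le3\eta,\qquad P\big((\tau,I)\ne(\tau',I')\big)\le C(m,\eta,p)\,\|g-g'\|_p.$$

*Proof.* Let $e_t=E_0|g-E_tg|^2$, which decreases to $0$, and let $\chi(x)=1-(1-x/\eta^2)_+^2$. Use $U_1$ to draw $T$ from the $\mathcal F_0$-measurable probability vector

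$$\pi_0=1-\chi(e_0),\qquad \pi_t=\chi(e_{t-1})-\chi(e_t)\quad(t\ge1).$$

Then $T+1$ is a stopping time. It exceeds the $\mathcal F_0$-measurable time $\min\{t:e_t<\eta^2\}$, so $y=E_{T+1}g$ satisfies $E|g-y|^2\le\eta^2$.

Use $U_{T+2}$ to draw $I$ with probabilities proportional to $(y_i-\max_ly_l+\eta)_+$, and put $\tau=T+2$. We have $1-g_I\le2|g-y|+\eta$, which gives the first assertion.

For the second, set $v_t=e_{t-1}-e_t=E_0|E_tg-E_{t-1}g|^2$ and $Z=\sum_{t\ge1}|v_t-v_t'|$. Then $|e_t-e_t'|\le Z$, $\sum_tv_t\le m$, and

$$\pi_t=v_t\int_0^1\frac{d\chi}{dx}(e_t+zv_t)\,dz\qquad(t\ge1).$$

The derivative of $\chi$ is bounded and Lipschitz on $\mathbb R_+$, so $\sum_t|\pi_t-\pi_t'|\le CZ$. By (1.1),

$$EZ\le\sum_iE\big([g_i-g_i']\,[g_i+g_i']\big)\le C\|g-g'\|_p.$$

By (1.2), this bounds $P(T\ne T')$. On $\{T=T'\}$ we have $|y-y'|\le\sup_tE_t|g-g'|$, and the law of the second draw is a Lipschitz function of $y$. Another application of (1.2) and (1.1) ends the proof. ∎

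The second rule is an alarm. It must ring on every unacceptable choice, however late the defect is revealed.

**PROPOSITION 1.3.** *With each measurable $g:S\to[0,1]$ one can associate a stopping time $\theta\ge1$ such that, with $\beta=E(1-g)$,*

(a) *$\theta<\infty$ on $\{g=0\}$;*

(b) *$P(\theta<\infty)\le18\beta$;*

(c) *$P(\theta\ne\theta')\le C_p\|g-g'\|_p\,(\beta+\beta')^{1/q}$.*

*Proof.* Put $M_t=E_tg$, $M_{-1}=1$, $d_t=M_t-M_{t-1}$, and

$$b_t=d_t^2+E_td_{t+1}^2,\qquad\lambda_t=\min\{1,b_t/M_t^3\},$$

with $\lambda_t=1$ if $M_t=0$. Define $\theta=\inf\{t+1:U_{t+1}\le\lambda_t\}$. Thus

$$P(\theta=t+1\mid\mathcal F_t)=\lambda_t1_{\{\theta>t\}}.\tag{1.3}$$

We have $E\sum_tb_t\le2E(1-g)^2\le2\beta$. By Doob's inequality, the probability that some $M_t\le1/2$ is at most $2\beta$. Since $\lambda_t\le8b_t$ when $M_t>1/2$, assertion (b) follows.

Call a time $t$ *quiet* if $\theta>t$ and $\lambda_t<1$. This is an event in $\mathcal F_t$, and all times preceding a quiet time are quiet. At a quiet time $|d_t|<M_t$, whence $M_t>M_{t-1}/2$.

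For $i\ge1$, let $\sigma_i$ be the first quiet time with $M_t\le4^{-i}$. Then $P(\sigma_1<\infty)\le2\beta$. Fix $i$, put $a=4^{-i}$, and consider the martingale

$$R_l=\sum_{t<l}1_{\{t\text{ quiet},\ M_t\le a\}}\,d_{t+1}.$$

By (1.3),

$$ER_l^2\le a^3E\sum_{t\ge\sigma_i}\lambda_t1_{\{\theta>t\}}\le a^3P(\sigma_i<\infty).$$

Suppose $\sigma_{i+1}<\infty$, and let $l$ be the least time such that $M_t\le a$ for $l\le t\le\sigma_{i+1}$. Then $l$ is quiet and $M_{l-1}>a$, so $M_l>a/2$. Consequently $R_l-R_{\sigma_{i+1}}>a/4$, and $\sup_t|R_t|>a/8$. Kolmogorov's inequality gives

$$P(\sigma_{i+1}<\infty)\le64\cdot4^{-i}P(\sigma_i<\infty).$$

Let $W$ be the supremum of $1/M_t$ over quiet times, with $W=1$ if there are none. The last estimate implies

$$E\big(W^r1_{\{W>4\}}\big)\le C_r\beta\qquad(1\le r<\infty).\tag{1.4}$$

On $\{g=0,\ \theta=\infty\}$ all times are quiet and $M_t\to0$, so $W=\infty$. This proves (a).

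To prove (c), start from

$$P(\theta\ne\theta')=E\sum_{t<\min(\theta,\theta')}|\lambda_t-\lambda_t'|.$$

If $\lambda_t<\lambda_t'$ in this sum, then $t$ is quiet for $g$. Since $\lambda_tM_t^3=b_t$ and $\lambda_t'(M_t')^3\le b_t'$, we have

$$(\lambda_t'-\lambda_t)M_t^3\le|b_t-b_t'|+3\lambda_t'|M_t-M_t'|.$$

The opposite case is symmetric. The factor $M_t^{-3}1_{\{t\text{ quiet}\}}$ is $\mathcal F_t$-measurable, so the conditional expectation in $b_t-b_t'$ can be removed under the expectation sign. We then bound this factor by $V^3$, where $V=\max\{W,W'\}$. With $\Lambda=\sum_{t<\theta}\lambda_t$, the Cauchy–Schwarz inequality yields

$$P(\theta\ne\theta')\le3E\Big(\big([g-g']+\sup_t|M_t-M_t'|\big)V^3Y\Big),\qquad Y=[2-g-g']+\Lambda+\Lambda'.\tag{1.5}$$

By (1.3), every tail $\sum_{t\le l<\theta}\lambda_l$ has conditional expectation at most $1$ given $\mathcal F_t$. Expanding the power and conditioning successively, we obtain $E\Lambda^r\le r!\,E\Lambda\le18\,r!\,\beta$ for integers $r\ge1$. Together with (1.1), this gives $EY^r\le C_r(\beta+\beta')$ for all $r>1$.

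Finally, $V^3Y\le64Y+Y^2+V^61_{\{V>4\}}$. By (1.4), $\|V^3Y\|_q\le C(\beta+\beta')^{1/q}$. Hölder's inequality and (1.1), applied to (1.5), prove (c). ∎

*Remark.* Both rules can be started at a stopping time $\sigma$. Indeed, $(\mathcal F_{\sigma+t})$ is rich on every event of $\mathcal F_\sigma$ contained in $\{\sigma<\infty\}$, equipped with the conditional probability. The rules use only the operators $E_t$ and the variables $U_t$, so they commute with restriction to such events. In particular, runs started at $\sigma$ and $\sigma'$ can be compared on any event of $\mathcal F_\sigma$ contained in $\{\sigma=\sigma'<\infty\}$.

**1.3. Successive choices.** We shall make infinitely many choices, each depending on earlier ones. Composing $L^p$ estimates would lose a power at each step. To avoid this, we pass on the whole history of provisional choices.

**Definition 1.2.** Let $A$ be a finite set. A *signal* in $A$ is an adapted process $Y=(Y_t)$ with values in $A\cup\{*\}$ which is eventually constant; its final value is $Y_\infty$. The symbol $*$ means that no choice is in force. A *spell* is a maximal time interval on which $Y$ has a constant value in $A$. If $\#Y$ is the number of spells, the *weight* of $Y$ is

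$$w(Y)=\sum_{i\ge1}P(\#Y\ge i)^{1/q}.$$

The weight is the Lorentz $L^{q,1}$ norm of $\#Y$, normalized so that $1_B$ has norm $P(B)^{1/q}$. We shall use the triangle inequality for this norm [4]. The event $\{Y=Y'\}$ means equality at all times.

**THEOREM 1.1.** *Let $\gamma>1$. With each signal $Y$ in $A$ and each family $(g^a)_{a\in A}$ in $\mathcal G_m$ one can associate a signal $Z$ in $A\times\{1,\dots,m\}$ such that*

(a) *$Z_t=*$ whenever $Y_t=*$; and if $Y_\infty=a\in A$, then $Z_\infty=(a,i)$ with $g_i^a>0$;*

(b) *$w(Z)\le\gamma\,w(Y)$;*

(c) *with $H=\max_a|g^a-g'^a|$,*

$$P(Y=Y',\ Z\ne Z')\le C(m,\gamma,p)\,w(Y)\,\|H1_{\{\#Y\ge1\}}\|_p.$$

*Proof.* Choose $\eta>0$ with $\sum_{r\ge0}(54\eta)^{r/q}\le\gamma$. Let $\sigma_{i,0}$ be the beginning of the $i$-th spell of $Y$, infinite if there is none, and let $a$ be its value.

We define rounds $r=0,1,\dots$, whether or not this spell has ended. At time $\sigma_{i,r}$, start the rule of Proposition 1.2 for $g^a$. It produces a time $\tau_{i,r}$ and an index $I_{i,r}$. At time $\tau_{i,r}$, start the alarm for $g^a_{I_{i,r}}$, and let $\sigma_{i,r+1}$ be the time at which it rings.

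Put $Z_t=(a,I_{i,r})$ if $t$ lies in the $i$-th spell and $\tau_{i,r}\le t<\sigma_{i,r+1}$. Put $Z_t=*$ otherwise. This process is adapted, and the two propositions give

$$P(\sigma_{i,r}<\infty)\le(54\eta)^rP(\#Y\ge i).\tag{1.6}$$

Hence each spell has a last round, in which the alarm never rings. Proposition 1.3(a) now gives (a). Each round contributes at most one spell to $Z$, so $\#Z\le\sum_{i,r}1_{\{\sigma_{i,r}<\infty\}}$. Assertion (b) follows from (1.6).

Let $B_{i,r}$ be the event that $\sigma_{i,r}=\sigma'_{i,r}<\infty$ and that the $i$-th spells of $Y,Y'$ have the same value. If $Y=Y'$ and $Z\ne Z'$, then for some $(i,r)$ this event occurs and

$$(\tau_{i,r},I_{i,r},\sigma_{i,r+1})\ne(\tau'_{i,r},I'_{i,r},\sigma'_{i,r+1}).$$

Apply Proposition 1.2 conditionally on $B_{i,r}$. Then apply Proposition 1.3(c) conditionally on the part of $B_{i,r}$ where the first two entries agree. The probability of the displayed disagreement within $B_{i,r}$ is at most $CP(B_{i,r})^{1/q}\|H1_{B_{i,r}}\|_p$. Summation by means of (1.6) proves (c). ∎

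We may replace the value $(a,i)$ of $Z$ by any fixed function of it. This does not increase the weight and preserves (c).

## 2. SELECTING A POINT IN A DECOMPOSABLE SET

**2.1. The selection theorem.** Let $\nu$ be a σ-finite measure and $1\le p<\infty$. A set $D\subset L^p_{\mathbb R^n}$ is *decomposable* if $1_Bu+1_{S\setminus B}v\in D$ for all $u,v\in D$ and $B\in\mathcal S$. Let $\mathcal D_p$ be the family of nonempty closed decomposable sets. A *selector* on a subfamily of $\mathcal D_p$ is a map $\Phi$ with $\Phi(D)\in D$.

By [11], Theorem 3.1, each $D\in\mathcal D_p$ is the set $\mathcal T_\Gamma$ of $L^p$ selections of a measurable multifunction $\Gamma$ with nonempty closed values, unique almost everywhere. Infima and suprema of distance integrands over $\mathcal T_\Gamma$ can be taken under the integral sign ([11], Theorem 2.2). Writing

$$d(s)=d(0,\Gamma(s)),\qquad h(s)=\operatorname{haus}(\Gamma(s),\Gamma'(s)),$$

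we therefore have

$$d(0,D)=\|d\|_p,\qquad\operatorname{haus}(D,D')\le\|h\|_p\le2\operatorname{haus}(D,D').\tag{2.1}$$

**THEOREM 2.1.** *Let $\nu$ be nonatomic and σ-finite, and let $1<p<\infty$. There is a selector $\Phi$ on $\mathcal D_p$ such that $\|\Phi(D)\|_p\le C\,d(0,D)$ and*

$$\|\Phi(D)-\Phi(D')\|_p^p\le C\operatorname{haus}(D,D')\,\big(d(0,D)+d(0,D')\big)^{p-1}$$

*whenever $\operatorname{haus}(D,D')<\infty$. The constant $C$ depends only on $n$ and $p$.*

We first define the scores to be used here and in Section 3. The *scores with tolerance* $a>0$ of real numbers $z_1,\dots,z_m$ are the numbers

$$\big(1-(z_i-\min_lz_l)/a\big)_+.$$

Let $X\subset\mathbb R^n$ be closed. For $x\in X$ and $\rho>0$, fix points $y_i=y_i(x,\rho)$, $1\le i\le17^n$, which belong to $\{y\in X:|y-x|\le2\rho\}$ and form a $\rho/4$-net of this set. Such points exist by a volume estimate, repetitions being allowed.

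For a nonempty closed $G\subset X$, let $c(G,x,\rho)$ be the vector of scores of the numbers $d(y_i,G)$ with tolerance $\rho/4$. Then

$$d(x,G)\le2\rho\ \text{ and }\ c_i(G,x,\rho)>0\quad\Longrightarrow\quad d(y_i,G)\le\rho/2,\tag{2.2}$$

$$|c(G,x,\rho)-c(G',x,\rho)|\le C\operatorname{haus}(G,G')/\rho.\tag{2.3}$$

*Proof of Theorem 2.1.* A change of density is an isometry of $L^p$ spaces which preserves decomposability. We may thus assume that $\nu=P$ is a probability with a rich filtration. Take $X=\mathbb R^n$. Fix $1<p_0<p$, with conjugate exponent $q_0$, and $1<\gamma<2^{p-1}$. Theorem 1.1 will be used with exponent $p_0$.

*Choice of a scale.* Let $\varphi$ equal $1$ on $[0,1/2]$, vanish on $[1,\infty)$, and be affine in between. For $l\in\mathbb Z$, let $\theta_l$ be the alarm for $g_l=\varphi(2^{-l}d)$, and put $B_l=\{\theta_l<\infty\}$. Then $B_l\supset\{d\ge2^l\}$. Since $\beta_l=E(1-g_l)\le P(d>2^{l-1})$,

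$$\sum_l2^{lp}P(B_l)\le18\sum_l2^{lp}\beta_l\le C\|d\|_p^p.\tag{2.4}$$

Hence $L(s)=\sup\{l:s\in B_l\}<\infty$. We have $d<2^{L+1}$ where $L$ is finite, and $d=0$ where $L=-\infty$.

*Choice of a point.* Let $Y^{l,0}$ be the signal equal to $*$ before $\theta_l$ and to $0\in\mathbb R^n$ from then on. Obtain $Y^{l,j+1}$ from $Y^{l,j}$ by Theorem 1.1, with scores

$$g^x(s)=c(\Gamma(s),x,2^{l-j}),$$

and replace the value $(x,i)$ by $y_i(x,2^{l-j})$. Each of these signals takes its values in a finite set independent of $\Gamma$. It equals $*$ outside $B_l$, and $w(Y^{l,j})\le\gamma^jP(B_l)^{1/q_0}$.

On $B_l$, the final values converge as $j\to\infty$ to some $u_l$, with

$$|u_l-Y_\infty^{l,j}|\le4\cdot2^{l-j}.$$

By (2.2), $u_l(s)\in\Gamma(s)$ wherever $s\in B_l$ and $d(s)\le2^{l+1}$. Define $\Phi(D)=u$, where $u=u_L$ if $L$ is finite and $u=0$ otherwise. This is a selection of $\Gamma$, and (2.4) gives $\|u\|_p\le C\|d\|_p$.

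*Comparison of two sets.* At a point where $u\ne u'$, put $l=\max\{L,L'\}$. If $\theta_l\ne\theta_l'$, we use the bound $|u-u'|\le8\cdot2^l$. Otherwise $L=L'=l$ and $Y^{l,0}=Y'^{l,0}$. There is then a $j$ such that the signals agree at level $j$ and differ at level $j+1$, and $|u-u'|\le8\cdot2^{l-j}$. Theorem 1.1(c) and (2.3) give

$$\|u-u'\|_p^p\le C\sum_l2^{lp}P(\theta_l\ne\theta_l')+C\sum_{j\ge0}(\gamma2^{1-p})^j\sum_l2^{l(p-1)}P(B_l)^{1/q_0}\|h1_{B_l}\|_{p_0}.\tag{2.5}$$

Put $r=\|d\|_p+\|d'\|_p$. The number $2^l|g_l-g_l'|$ is twice the length of the part of $[2^{l-1},2^l]$ lying between $d$ and $d'$. Hence $\sum_l2^l|g_l-g_l'|\le2h$. By Proposition 1.3(c), Hölder's inequality and (2.4), the first sum in (2.5) is at most

$$C\Big(\sum_l2^{lp}\|g_l-g_l'\|_p^p\Big)^{1/p}\Big(\sum_l2^{lp}(\beta_l+\beta_l')\Big)^{1/q}\le C\|h\|_p\,r^{p-1}.$$

In the second term of (2.5), the series in $j$ converges. Let $h^*$ be the decreasing rearrangement of $h$, and put

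$$\bar h(x)=\Big(\frac1x\int_0^x(h^*)^{p_0}\Big)^{1/p_0}.$$

This function is nonincreasing, and $\|\bar h\|_p\le C\|h\|_p$ by Hardy's inequality in $L^{p/p_0}$. Moreover,

$$P(B_l)^{1/q_0}\|h1_{B_l}\|_{p_0}\le P(B_l)\,\bar h(P(B_l))\le\int_0^{P(B_l)}\bar h.$$

The remaining sum over $l$ is therefore at most

$$\|\bar h\|_p\Big\|\sum_l2^{l(p-1)}1_{(0,P(B_l))}\Big\|_q\le C\|h\|_p\Big(\sum_l2^{lp}P(B_l)\Big)^{1/q}\le C\|h\|_p\,r^{p-1}.$$

Here we used that a sum of distinct terms of a geometric progression is comparable to its largest term. The theorem follows from (2.1). ∎

**COROLLARY 2.1.** *Under the assumptions of Theorem 2.1, let $F$ map an arbitrary metric space into $\mathcal D_p$, with $\sup_zd(0,F(z))<\infty$. If $F$ is uniformly continuous for the Hausdorff distance, it has a uniformly continuous selection. If $F$ is $\alpha$-Hölder, it has an $\alpha/p$-Hölder selection.*

Indeed, $\Phi\circ F$ is such a selection.

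**2.2. The possible exponents.**

**THEOREM 2.2.** *Let $P$ be a nonatomic probability, $n\ge2$, $1\le p<\infty$, and $0<\alpha\le1$. Consider the family of sets $\mathcal T_\Gamma\in\mathcal D_p$ with $\Gamma(s)$ contained in the unit ball. This family has an $\alpha$-Hölder selector if and only if $\alpha\le1/p$ and $\alpha<1$.*

The case $p=\alpha=1$ rests on the following fact. It shows that even external randomization would not give a Lipschitz choice.

**PROPOSITION 2.1.** *It is impossible to assign to each nonempty finite subset $K$ of a plane disc a probability $\mu_K$ on $K$ so that, for some constant $L$ and all $1$-Lipschitz functions $\phi$,*

$$\Big|\int\phi\,d\mu_K-\int\phi\,d\mu_{K'}\Big|\le L\operatorname{haus}(K,K').\tag{2.6}$$

*Proof.* Suppose that such an assignment exists. By scaling, take the disc $\{|z|\le2\}\subset\mathbb C$. A radial test function gives the following principle:

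$(\ast)$ If neither $K$ nor $K'$ meets the annulus $r<|z-x|<2r$, their masses in the disc $|z-x|\le r$ differ by at most $L\operatorname{haus}(K,K')/r$.

Fix an integer $J$, and then $\epsilon>0$, small in terms of $J$ and $L$. We shall show that mass must move at each of $J$ scales, and deduce that $L$ is at least a constant times $\sqrt J$.

*A family of sets.* We use four arcs in the space of ordered triples of distinct points of the closed unit disc. On the $i$-th arc, $i=1,2,3$, point $i$ runs through $[-1+\epsilon,1-\epsilon]$ while the other two stay at $-1$ and $1$. The fourth is a fixed polygonal arc passing through the midpoints of the first three. Along it the three points stay at mutual distance at least some absolute $c\in(0,1]$.

Let $\mathbb G$ be the union of the four arcs, each parametrized by arc length. Their total length $\ell$ is bounded by an absolute constant. Call a point of a triple *isolated* if it is at distance at least $c$ from the other two.

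Attach a parameter $t_v=(t_{v,1},t_{v,2},t_{v,3})\in\mathbb G$ to each word $v$ in the letters $1,2,3$ of length $|v|<J$. With $r_j=\epsilon^{2j}$, put

$$x_\emptyset=0,\qquad x_{vi}=x_v+r_{|v|}t_{v,i},\qquad K(t)=\{x_w:|w|=J\}.$$

For $|v|=j$, the points of $K(t)$ descending from $v$ lie within $2r_j$ of $x_v$. All the other points are at distance at least $r_j/(2\epsilon)$ from $x_v$. Let $\mu_v(t)$ be the mass which $\mu_{K(t)}$ gives to the descendants of $v$. By $(\ast)$, these functions are locally Lipschitz in $t$. Write $\partial_v$ for differentiation along $\mathbb G$ in the parameter $t_v$.

*Mass moves at every scale.* Vary only $t_v$, with $|v|=j$, and put

$$V_v=\int_{\mathbb G}\ \sum_{i\text{ isolated in }t_v}|\partial_v\mu_{vi}|\,dt_v.$$

The set $K$ moves by at most $2r_j$. Thus $(\ast)$, with center $x_v$ and radius $r_j/(5\epsilon)$, shows that $\mu_v$ varies by $O(L\epsilon)$.

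On the $i$-th arc, let $t_-,t_0,t_+$ be the left end, midpoint and right end. Let $a,b$ label the points at $-1$ and $1$. The sets $K$ at $t_-$ and $t_+$ are within distance $2\epsilon r_j$. Using $(\ast)$ with center $x_v-r_j$ and radius $r_j/2$, we get

$$\mu_{va}(t_-)+\mu_{vi}(t_-)=\mu_{va}(t_+)+O(L\epsilon).$$

Point $b$ is isolated between $t_-$ and $t_0$, and point $a$ is isolated between $t_0$ and $t_+$. Hence

$$\mu_{vi}(t_0)\le\mu_v(t_0)-\mu_{va}(t_+)-\mu_{vb}(t_-)+V_v\le V_v+O(L\epsilon).$$

Along the fourth arc all three points are isolated, so their masses vary by at most $V_v$ in total. It follows that $\mu_v\le4V_v+O(L\epsilon)$ for every value of the parameters.

Now $\sum_{|v|=j}\mu_v=1$ for each $j<J$, and we may assume that $3^JL\epsilon$ is as small as we wish. Average over independent parameters distributed according to length. By Rademacher's theorem, we obtain a point $t$ at which all the functions under consideration are differentiable and

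$$\sum_v\ \sum_{i\text{ isolated in }t_v}|\partial_v\mu_{vi}(t)|\ge\frac J{8\ell}.\tag{2.7}$$

*The movements add up.* Starting from this point, move each $t_v$ with signed speed $a_v/r_{|v|}$, and denote time derivatives by dots. For $i$ isolated in $t_v$, put $\rho_v=cr_{|v|}/8$ and

$$\phi_{vi}(z)=\min\{\rho_v,\ (2\rho_v-|z-x_{vi}(t)|)_+\}.$$

The gradient of this function is carried by an annulus at distance at least $\rho_v/2$ from $K(t)$. Annuli of the same generation are disjoint, and those of later generations lie within $O(\epsilon^2r_{|v|})$ of $K(t)$. Thus all the annuli are disjoint, and every sum $\sum\pm\phi_{vi}$ is $1$-Lipschitz.

Near $t$, the integral of $\phi_{vi}$ is $\rho_v\mu_{vi}$. Choosing the signs suitably and differentiating in (2.6), we obtain

$$\frac c8\sum_v\ \sum_{i\text{ isolated in }t_v}r_{|v|}\,|\dot\mu_{vi}|\le L\max_{|w|=J}|\dot x_w|.\tag{2.8}$$

Choose the $a_v$ at random, from the root downwards. Let $a_v$ be a new independent symmetric sign if $|\dot x_u|\le2\sqrt J$ for all prefixes $u$ of $v$, including $v$. Otherwise let $a_v=0$. Along each branch, $\dot x$ is a martingale with increments of modulus at most $1$. Hence

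$$\max_w|\dot x_w|\le2\sqrt J+1,\qquad Ea_v^2\ge\tfrac34,\qquad Ea_ua_v=0\quad(u\ne v),$$

the second relation following from Kolmogorov's inequality. Since $\dot\mu_{vi}=\sum_ua_ur_{|u|}^{-1}\partial_u\mu_{vi}$,

$$r_{|v|}E|\dot\mu_{vi}|\ge r_{|v|}\,|E(a_v\dot\mu_{vi})|\ge\tfrac34|\partial_v\mu_{vi}|.$$

Taking expectations in (2.8) and using (2.7), we find $J\le CL\sqrt J$ with $C$ absolute. This is impossible for large $J$. ∎

*Proof of Theorem 2.2.* For $p>1$, sufficiency follows from Theorem 2.1. For $p=1$, use the selector of that theorem for an exponent $r>1$. Since $h\le2$,

$$\|\Phi(D)-\Phi(D')\|_1\le C\|h\|_r^{1/r}\le C\|h\|_1^{1/r^2}.$$

Taking $r$ close to $1$ gives any $\alpha<1$.

For necessity, take the classical family $K_t=\{\pm e^{it}\}$. Any selector has the form $\Phi(\mathcal T_{K_t})=\sigma_te^{it}$ with $\sigma_t:S\to\{\pm1\}$, and $\sigma_\pi=-\sigma_0$. Divide $[0,\pi]$ into $M\ge2$ equal steps. In one of them, $\sigma$ changes on a set of probability at least $1/M$. The corresponding selections are at distance at least $M^{-1/p}$, while the sets are within $\pi/M$. Thus $\alpha\le1/p$.

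Finally, if $\Phi$ were Lipschitz in $L^1$, the laws $\mu_K$ of $\Phi(\mathcal T_K)$ would satisfy (2.6). ∎

*Remarks.* For $n\ge2$ nonatomicity is necessary even for continuity: on an atom, $\sigma_t$ would be a continuous sign with $\sigma_\pi=-\sigma_0$. Theorem 2.2 settles the Hölder exponents. We do not determine the exact modulus of continuity for $p=1$.

## 3. STABLE DECISION RULES IN A MULTISTAGE NONCONVEX STOCHASTIC PROGRAM

**3.1. The problem and the data.** Nonanticipative rules do not in general form a decomposable set. Applying Theorem 2.1 stage after stage would give only the exponent $p^{-N}$. We shall instead return to Theorem 1.1 and let the signals of earlier stages drive those of later ones.

A. *The observations.* We fix random vectors $\xi=(\xi_1,\dots,\xi_N)$ and let $\mathcal B_k$ be the completed σ-field generated by $\xi_1,\dots,\xi_k$. The only assumption is that the law of $\xi_1$ has no atoms.

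B. *The constraints.* For each $k$, fix a nonempty closed subset $X_k$ of the unit ball of $\mathbb R^{n_k}$. These sets may have discrete coordinates. Put $X=X_1\times\dots\times X_N\subset\mathbb R^n$, with the norm $|x|=\sum_k|x_k|$.

For every history $x_{<k}\in X_1\times\dots\times X_{k-1}$ we are given a nonempty closed set $\Gamma_k(\xi,x_{<k})\subset X_k$. It is $\mathcal B_k$-measurable in $\xi$ and $\kappa$-Lipschitz in $x_{<k}$ for the Hausdorff distance. This is what we mean by Lipschitz complete recourse. Let

$$\Gamma(\xi)=\{x\in X:\ x_k\in\Gamma_k(\xi,x_{<k})\text{ for all }k\}.$$

A rule $u$ is *admissible* if each $u_k$ is $\mathcal B_k$-measurable and $u(\xi)\in\Gamma(\xi)$ almost surely.

C. *The cost.* The measurable integrand $f(\xi,\cdot)$ is $1$-Lipschitz on $\Gamma(\xi)$, and $f(\cdot,u(\cdot))$ is integrable for some admissible $u$. By [12], Theorem 1.1, its extension $F=f_{\Gamma,1}$ is a measurable integrand which is $1$-Lipschitz everywhere and equals $f$ on $\Gamma$.

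The program is

$$(\mathcal P)\qquad\text{minimize }I_f(u)=Ef(\xi,u(\xi))\text{ over the admissible rules.}$$

Two programs are compared by means of

$$\delta(\xi)=\sup_{x\in X}|F(\xi,x)-F'(\xi,x)|+\max_k\sup_{x_{<k}}\operatorname{haus}\big(\Gamma_k(\xi,x_{<k}),\Gamma_k'(\xi,x_{<k})\big).$$

**3.2. Hölder dependence on the data.**

**THEOREM 3.1.** *Let $1<p<\infty$ and $\varepsilon>0$. Fix the observations, the sets $X_k$ and the constant $\kappa$. To every program $\mathcal P$ satisfying* A–C *one can assign an admissible rule $u_{\mathcal P}$ such that*

(a) *$I_f(u_{\mathcal P})\le\inf\mathcal P+\varepsilon$;*

(b) *$\|u_{\mathcal P}-u_{\mathcal P'}\|_p\le C\|\delta\|_p^{1/p}$ for any two such programs.*

*The constant $C$ depends only on $n,N,\kappa,p$ and $\varepsilon$.*

*Proof.* We omit $\xi$ from the notation. Take the filtrations $(\mathcal F_t^k)$ of Proposition 1.1(b), and fix $1<\gamma<2^{p-1}$.

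*Value functions.* Following the usual dynamic programming recursion (see [8]), put

$$Q_N=F,\qquad V_k(x_{<k})=\min_{x_k\in\Gamma_k(x_{<k})}Q_k(x_{\le k}),\qquad Q_{k-1}=E(V_k\mid\mathcal B_{k-1})\quad(k\ge2).$$

Conditional expectations are taken on a countable dense set of histories and extended by continuity. All these functions are $L$-Lipschitz with $L=(1+\kappa)^N$. Since $\sup|V_k-V_k'|\le\sup|Q_k-Q_k'|+L\delta$, backward induction gives

$$\big\|\sup|Q_k-Q_k'|\big\|_p\le C\|\delta\|_p.\tag{3.1}$$

For every nonanticipative $X$-valued rule $z$,

$$EF(z)=EV_1+\sum_kE\big(Q_k(z_{\le k})-V_k(z_{<k})\big).\tag{3.2}$$

In particular, $\inf\mathcal P\ge EV_1$.

Fix numbers $0<\rho_1\le\dots\le\rho_N$ such that

$$2\kappa(\rho_1+\dots+\rho_{k-1})\le\rho_k,\qquad N(L+4)\rho_N\le\varepsilon.$$

We construct signals $Y^{k,j}$, adapted to $(\mathcal F_t^k)$, in finite subsets of $X_1\times\dots\times X_k$ which do not depend on the program. For $k=0$ we take the constant signal whose value is the empty history. Its weight is $1$.

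*Level zero: near optimality.* Put

$$G_k(x_{\le k})=Q_k(x_{\le k})+2L\,d(x_k,\Gamma_k(x_{<k})).$$

This function is $3L$-Lipschitz in $x_k$, has minimum $V_k(x_{<k})$, and satisfies $G_k\ge V_k+L\,d(x_k,\Gamma_k)$.

Fix a $\rho_k/6$-net $z_1,\dots,z_m$ in $X_k$, with $m$ bounded in terms of $n$ and $\rho_k$. Obtain $Y^{k,0}$ from $Y^{k-1,0}$ by Theorem 1.1, applied on $\mathcal B_k$. At the value $a$, use the scores of the numbers $G_k(a,z_i)$ with tolerance $L\rho_k/2$, and replace $(a,i)$ by $(a,z_i)$.

The final values have the form $Y_\infty^{k,0}=(x_1^0,\dots,x_k^0)$, and $G_k(x^0_{\le k})\le V_k(x^0_{<k})+L\rho_k$. Consequently

$$d(x_k^0,\Gamma_k(x_{<k}^0))\le\rho_k,\qquad Q_k(x_{\le k}^0)\le V_k(x_{<k}^0)+L\rho_k.\tag{3.3}$$

*Higher levels: exact feasibility.* To construct $Y^{k,j+1}$, take as input the pair $(Y^{k-1,j+1},Y^{k,j})$, read as $*$ whenever one component is $*$. It is adapted to $(\mathcal F_t^k)$. At its value $(a,x)$, use the scores

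$$c\big(\Gamma_k(a),\,x_k,\,2^{-j}\rho_k\big)$$

of Section 2.1, formed in $X_k$. Apply Theorem 1.1, and replace the output $((a,x),i)$ by $(a,y_i(x_k,2^{-j}\rho_k))$.

Again $Y_\infty^{k,j}=(x_1^j,\dots,x_k^j)$, where $x_k^j$ is $\mathcal B_k$-measurable and $|x_k^{j+1}-x_k^j|\le2^{1-j}\rho_k$. We claim that

$$d(x_k^j,\Gamma_k(x_{<k}^j))\le2^{-j}\rho_k.\tag{3.4}$$

For $j=0$ this is (3.3). If it holds at level $j$, then

$$d(x_k^j,\Gamma_k(x_{<k}^{j+1}))\le2^{-j}\rho_k+\kappa\sum_{i<k}2^{1-j}\rho_i\le2\cdot2^{-j}\rho_k,$$

and (2.2) gives it at level $j+1$.

Thus $x^j$ converges to an admissible rule $u=u_{\mathcal P}$, with

$$|u-x^j|\le4N\rho_N2^{-j}.\tag{3.5}$$

By (3.2), (3.3) and (3.5), $I_f(u)=EF(u)\le EV_1+N(L+4)\rho_N$. This proves (a).

*Comparison of two programs.* Each spell of a pair of signals begins together with a spell of one of its components. The weight of the pair is therefore at most the sum of the two weights. Writing $w_{k,j}=w(Y^{k,j})$, we obtain

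$$w_{k,0}\le\gamma w_{k-1,0},\qquad w_{k,j+1}\le\gamma(w_{k-1,j+1}+w_{k,j}),$$

and hence $w_{k,j}\le\gamma^{k+j}\binom{k+j}k$.

Let $A_j$ be the event that $j$ is the first level at which some signal differs for the two programs. On $A_j$, take the least $k$ with $Y^{k,j}\ne Y'^{k,j}$. The inputs of these two signals coincide. By (3.1) for $j=0$, and by (2.3) for $j\ge1$, the maximal difference $H$ of their scores satisfies $\|H\|_p\le C2^j\|\delta\|_p$. Theorem 1.1(c), summed over $k$, gives

$$P(A_j)\le C(j+1)^N(2\gamma)^j\|\delta\|_p.$$

On $A_j$ we have $|u-u'|\le C2^{-j}$. This follows from (3.5) at level $j-1$ if $j\ge1$, and from boundedness if $j=0$. Outside all the $A_j$ the two rules coincide. Therefore

$$E|u-u'|^p\le C\|\delta\|_p\sum_{j\ge0}(j+1)^N(\gamma2^{1-p})^j.$$

The series converges, which proves (b). ∎

*Remarks.* If the sets $X_k$ are finite, assertion (b) gives the Lipschitz estimate $P(u_{\mathcal P}\ne u_{\mathcal P'})\le C\|\delta\|_p$, where $C$ also depends on the least distance between distinct points of $X$.

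The case $N=1$, $f=0$, with $X_1$ a disc, is covered by Section 2.2. It shows that in general the exponent $1/p$ cannot be increased, that $p=1$ cannot be included, and that the first observation must be nonatomic. Nor can one take $\varepsilon=0$: the minimizer of $tx$ on $\{0,1\}$ jumps at $t=0$.

The observations are fixed throughout, and we make no assertion about perturbations of the σ-fields $\mathcal B_k$.
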